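# On the Stability of the Gradient Scheduling Algorithm with Arriving and Departing Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of finitely many classes arrive at a generalized switch in Poisson streams, and each leaves when its file has been transmitted. Channels are finite Markov chains with unknown statistics, and several users may be served at once. We analyze the gradient scheduling algorithm, of which proportional fair is a special case, without the customary assumption that it converges between arrivals and departures.

The outcome depends on how throughput is averaged. Suppose each user's throughput is averaged over its whole stay. Then, for every weighted α-fair utility, the system is stable whenever the load lies strictly inside the rate region after each mean file size $b$ is increased by an overhead $O(\log b)$. Files need only have finite means, and our bounds on the number of users and on their slowdown do not depend on the file size distributions.

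Exponential smoothing with a fixed parameter $\beta$, which is asymptotically optimal for a fixed set of users, can instead be unstable at arbitrarily low load. For each load level up to one half, we construct a switch with simultaneous service on which it is unstable for every $\beta$, every weighted α-fair utility, and exponential files of any sufficiently large mean.

*Subject classifications:* communications; queues: algorithms, stability; networks: stochastic.

## 1. Introduction

We study the generalized switch of Stolyar (2005) with a changing population of users. The motivating application is a wireless base station, where data transfers begin at random times, share a time-varying channel, and end. In each slot, the *gradient algorithm* chooses feasible service rates $D_n(t)$ that maximize $\sum_n H'(X_n(t))D_n(t)$. Here $H$ is a concave utility, and the throughput estimate of user $n$ obeys

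$$X_n(t+1)=(1-\beta)X_n(t)+\beta D_n(t). \tag{1}$$

The choice $H=\log$ gives the *proportional fair* (PF) algorithm.

For a fixed set of users, Stolyar (2005) proved that the throughputs maximize total utility in the limit $\beta\to0$, from any initial state. Agrawal and Subramanian (2002) and Kushner and Whiting (2004) obtained related results, and also considered a parameter that decreases with time. Stolyar argues for a fixed $\beta$ on grounds of robustness, and names user arrivals and departures among the changes to which the algorithm must adjust. Neely (2019) shows, in the same spirit, that the running average $\beta=1/t$ has infinite adaptation time.

These results leave open whether the algorithm can carry the offered traffic when users do come and go. We answer this for both forms of averaging. In the running-average form, each user's clock starts at its own arrival.

**Property 1 (Stability with Running Averages).** *With running averages, a weighted α-fair gradient algorithm stabilizes every load inside the rate region, up to an overhead per file that is logarithmic in the mean file size. The $\alpha$th moment of the number of users has a bound that does not depend on the file size distributions.*

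**Property 2 (Instability with Fixed $\beta$).** *There are switches with simultaneous service on which the same algorithms, with any fixed $\beta$, are unstable at an arbitrarily small fraction of capacity, however long the files.*

The precise statements are in §6. Thus the fixed parameter, which was meant to accommodate arrivals and departures, can be the cause of failure.

The standard theory of utility-based schedulers with a changing population assumes *time-scale separation*: at each moment, the users present receive the long-term optimal rates for that population. Borst (2005) derived processor-sharing models for PF in this way, and Borst and Jonckheere (2006) proved maximal stability for a wide class of utilities. The resulting models are bandwidth-sharing networks. For those, see Bonald and Massoulié (2001) on exponential files, Massoulié (2007) on PF with phase-type files, and Paganini et al. (2012) on fluid models with general files. Balanced fairness (Bonald and Proutière 2003) is exactly insensitive to file size distributions. All these allocations are computed from the rate region, and the estimates (1) play no part.

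Time-scale separation in effect sends $\beta$ to zero first, whereas stability is decided by large populations at a fixed $\beta$. Property 2 shows that the order matters. It differs from the instability found by Andrews (2004), which concerns a fixed set of users with packet arrivals.

Without time-scale separation, van de Ven et al. (2009) showed that MaxWeight can be unstable with a changing population. Other stable rules have since been given. Those of Liu et al. (2011) and Ayesta et al. (2013) serve one user per slot and favor users in their best channel state. Those of Sadiq and de Veciana (2009) and Li et al. (2015) use waiting times as weights. On a single constant channel, such weights give first-come first-served, whose mean delay is infinite when file sizes have infinite variance. We know of no earlier result of the type of Property 1 for the gradient algorithm itself.

The proof of Property 1 regards each bit of each file as a customer whose priority grows while it waits, as in Kleinrock (1964). An identity related to Little's law (Heyman and Stidham 1980) compares the priority removed by service with the priority created by waiting. Similar comparisons underlie delay-based MaxWeight (Andrews et al. 2004). The additional observation here is that, with running averages, the priority created is controlled by a Poisson process whose intensity involves only the mean file size. The proof of Property 2 constructs a growing cycle, in the tradition of Rybko and Stolyar (1992).

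In summary, the contributions are the following.

- Stability and insensitive bounds for the running-average algorithm, with correlated Markov channels and simultaneous service (Theorem 1).
- An explicit bound for PF, independent of the switch, when switch states are i.i.d., users have no private channel states, and each class has at most one user served per slot (Theorem 2).
- Instability for every fixed $\beta$ at arbitrarily low load (Theorem 3).

Sections 2–5 give the notation, model, rate region and algorithm. The results are stated in §6. Sections 7 and 8 contain the main estimates, §9 proves Theorems 1 and 2, and §10 proves Theorem 3. We conclude in §11.

## 2. Notation

We write $x^+=\max(x,0)$ and $x\cdot y$ for the scalar product. Vector inequalities are componentwise. A time interval means the set of integer slots in it. The letter $C$ denotes a finite constant that may change from line to line.

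## 3. The Model

Time is slotted, $t=0,1,\dots$, and there are $J$ classes of users. At the start of each slot, a Poisson number of class $j$ users arrives, with mean $\lambda_j>0$. User $n$ has class $j(n)$, arrival slot $t_n$, and file size $B_n>0$. Class $j$ file sizes are i.i.d. with finite mean $b_j$.

The *switch state* $m(t)$ is an irreducible Markov chain on a finite set $M$, with stationary distribution $\pi$. In addition, each user has a private *channel state*. This is a finite, irreducible, aperiodic Markov chain, started at arrival, whose law depends on the class. Arrival counts, file sizes and all the chains are mutually independent.

In state $m$ the switch has a finite set $K(m)$ of *modes*. A mode is a list of at most $r$ *streams*. A stream specifies a class, a channel state, and a rate in $[\underline\mu,\bar\mu]$, where $\underline\mu>0$. Every class has a stream in at least one mode.

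A scheduling decision selects a mode and assigns distinct users to some or all of its streams. An assigned user must have the class and the current channel state that the stream specifies. This covers independent fading, common interference, multiuser transmission and cross-bar switches. With one permanent user per class and no private states, it is the model of Stolyar (2005).

Let $D_n(t)$ be the rate of the stream assigned to user $n$, or $0$ if there is none. Put

$$a_n(t)=t-t_n+1,\qquad S_n(t)=\sum_{s=t_n}^{t-1}D_n(s).$$

We call $a_n(t)$ the *age*. The user leaves at the end of the first slot $t$ with $S_n(t+1)\ge B_n$, and any excess is wasted. Let $N_j(t)$ be the number of class $j$ users present in slot $t$, and let $N(t)=\sum_jN_j(t)$. The system is empty before slot $0$, and $m(0)$ is fixed.

## 4. System Rate Region

Let $\mu^m_j(k)$ be the total rate of the class $j$ streams in mode $k\in K(m)$. The *rate region* $V$ consists of the vectors $v\ge0$ such that

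$$v\le\sum_m\pi_m\sum_{k\in K(m)}\phi_{mk}\,\mu^m(k)$$

for some probability distributions $\phi_m$ on $K(m)$. For $\zeta\ge0$,

$$\max_{v\in V}\zeta\cdot v=\sum_m\pi_m\max_{k\in K(m)}\zeta\cdot\mu^m(k). \tag{2}$$

The *load* is the vector $\rho$ with $\rho_j=\lambda_jb_j$. The following necessary condition is standard.

**Proposition 1.** *If $\rho\notin V$, then under any scheduler the amount of untransmitted data grows at least linearly, with probability 1.*

*Proof.* There is $\zeta\ge0$ for which $\zeta\cdot\rho$ exceeds (2). The $\zeta$-weighted amount served in slot $t$ is at most $\max_k\zeta\cdot\mu^{m(t)}(k)$. Apply the law of large numbers. □

## 5. Gradient Scheduling Algorithm

Class $j$ has a differentiable concave utility $H_j$ on $(0,\infty)$.

**Assumption U.** *Each $H_j'$ is positive, $H_j'(x)\to\infty$ as $x\downarrow0$, and for some $p\ge1$ each $x^pH_j'(x)$ is nondecreasing.*

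The *weighted α-fair* utilities, $H_j'(x)=\kappa_jx^{-\alpha}$ with $\kappa_j,\alpha>0$, satisfy this with $p=\max(1,\alpha)$.

Put $g_j(y)=H_j'(1/y)$ for $y>0$, and $g_j(0)=0$. Then $g_j$ is nondecreasing and unbounded, and

$$g_j(cy)\le c^pg_j(y),\qquad c\ge1. \tag{3}$$

**Gradient Algorithm.** A new user is given the estimate $X_n(t_n)=x_0$, where $x_0>0$ is an arbitrary constant. Its *weight* is $w_n(t)=H'_{j(n)}(X_n(t))$. In each slot, choose a decision that maximizes

$$F(t)=\sum_nw_n(t)D_n(t).$$

Then update the estimates by (1), in one of two ways.

- *Exponential smoothing:* $\beta\in(0,1)$ is fixed.
- *Running averages:* user $n$ uses $\beta=1/(a_n(t)+1)$.

Ties are broken by a fixed, possibly randomized, rule. It may use the switch state and the users' classes, channel states, ages and estimates. The algorithm uses neither file sizes nor any statistics.

With running averages,

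$$Y_n(t):=\frac1{X_n(t)}=\frac{a_n(t)}{x_0+S_n(t)},\qquad w_n(t)=g_{j(n)}(Y_n(t)). \tag{4}$$

The system regenerates in each slot $t$ in which $m(t)=m(0)$ and no user remains from earlier slots. We call it *stable* if the mean time between regenerations is finite. The time averages of the state distribution then converge to a limit, the *steady state*. An upper bound on the time-averaged mean of a nonnegative quantity also bounds its steady-state mean.

## 6. Stability and Instability of the Gradient Algorithm

Service in whole slots causes an overhead, which we measure by

$$\omega(s)=\left(\frac{x_0+s}{x_0+(s-\bar\mu)^+}\right)^{p},\qquad \hat b(b)=\int_0^{b+\bar\mu}\omega(s)\,ds. \tag{5}$$

The function $\hat b$ is concave, $\hat b(b)\ge b+\bar\mu$, and $\hat b(b)=b+O(\log b)$ as $b\to\infty$. For PF,

$$\hat b(b)=b+\bar\mu\left(1+\frac{\bar\mu}{2x_0}+\log\Big(1+\frac b{x_0}\Big)\right).$$

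For example, if $x_0=10\bar\mu$ and $b=1000\bar\mu$, the overhead is below $0.6\%$. It does not depend on how slowly the channels vary.

Put $\hat\rho_j=\lambda_j\hat b(b_j)$. Our load condition is

$$(1+\epsilon)\hat\rho\in V\quad\text{for some }\epsilon\in(0,1]. \tag{6}$$

Let $W(t)$ be the largest weight in the system, with $W(t)=0$ if it is empty.

**Theorem 1.** *Suppose that Assumption U and (6) hold, and that running averages are used. Then the system is stable. There is a constant $C$, depending on the switch and channel laws, the utilities, $p$, $x_0$ and $\epsilon$, but not on the arrival rates or file size distributions, such that in steady state:*

(i) *$EW\le C$.*

(ii) *$Eg_j(N_j)\le C$ for each $j$. In particular, $EN^\alpha\le C$ for weighted α-fair utilities.*

(iii) *For all $x,y>0$, an arriving class $j$ user with file size $x$ stays for at least $y(x_0+x)$ slots with probability at most $C/g_j(y)$.*

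Part (i) controls the worst-served user present. Part (iii) bounds the slowdown uniformly over file sizes. Since $\hat b(b)/b\to1$, we obtain a counterpart of Proposition 1.

**Corollary 1.** *Let Assumption U hold, and let $(1+\epsilon)\rho\in V$ with $\epsilon>0$. There is $b_0$, depending only on $\epsilon,\bar\mu,x_0,p$, such that the running-average algorithm is stable at load $\rho$ for all file size distributions with finite means at least $b_0$.*

**Theorem 2.** *Consider PF with running averages. Suppose that switch states are i.i.d., there are no private channel states, and each mode has at most one stream per class. If $\bar\mu\le x_0\le\min_jb_j$ and (6) holds, then in steady state*

$$EN\le 600\,J/\epsilon^2.$$

**Theorem 3.** *For each $\rho_0\in(0,1/2]$ there are a number $b_0$ and a switch, with no channel variation and with $(1,\dots,1)\in V$, that have the following property. Let every class have load $\rho_0$ and exponential files with a common mean $b\ge b_0$. Then for every weighted α-fair utility, every $x_0>0$ and every $\beta\in(0,1)$, the algorithm with exponential smoothing satisfies*

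$$P\Big\{\liminf_{t\to\infty}N(t)/t>0\Big\}>0.$$

*In particular, it is unstable.*

By Corollary 1, running averages stabilize the same system for all large $b$.

## 7. Weight Created by Waiting

Throughout §§7–9 the assumptions of Theorem 1 are in force, and constants do not depend on the arrival rates or file size distributions. We write $g$ for $g_j$ when the class is clear.

### 7.1. A Sample Path Inequality

Think of the bit in position $s$ of a file as having weight $g(a/(x_0+s))$ when the user has age $a$. By (4), the user's weight is that of its first unserved bit. For a user present in slot $t$, with $a=a_n(t)$, define its *charge* by

$$G_n(t)=\int_{S_n(t)}^{B_n+\bar\mu}\omega(s)\left[g\Big(\frac a{x_0+s}\Big)-g\Big(\frac{a-1}{x_0+s}\Big)\right]ds. \tag{7}$$

Let $G(t)$ be the total charge of the users present. Put $c_0=p(1+\bar\mu/x_0)^p$, so that $p\,\omega\le c_0$.

**Lemma 1.** *For any interval $I=[t_1,t_1+T)$,*

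$$\sum_{t\in I}F(t)\le\sum_{t\in I}G(t)+c_0r\bar\mu\,T\,W(t_1).$$

*If $t_1=0$, the last term may be omitted.*

*Proof.* Let $t\in I$ and $s\in[S_n(t),S_n(t+1))$. Then $(s-\bar\mu)^+\le S_n(t)\le s$, so (3) gives

$$w_n(t)\le\omega(s)\,g\Big(\frac{a_n(t)}{x_0+s}\Big).$$

Expand the right side as a telescoping sum over the slots $u$ from $\max(t_n,t_1)$ to $t$. The term for slot $u$ is the integrand of $G_n(u)$ at $s$, and $s$ lies in the range of that integral. The remainder is zero if $t_n\ge t_1$, and at most $c_0W(t_1)$ otherwise.

Now integrate over the positions served during $I$, and sum over users. Each position is served only once, and their total length is at most $r\bar\mu T$. □

### 7.2. Domination by a Poisson Sum

Consider any user that has arrived by slot $t$, *whether or not it has left*. With $a=a_n(t)$ and $z>0$, define

$$e_n(t,z)=a\,\omega(a/z-x_0)\left[1-\frac{g(z-z/a)}{g(z)}\right]\quad\text{if }x_0\le a/z\le x_0+B_n+\bar\mu,$$

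and $e_n(t,z)=0$ otherwise. By (3), $g(z-z/a)\ge(1-1/a)^pg(z)\ge(1-p/a)g(z)$. Hence $0\le e_n\le c_0$.

For a user that is present, the substitution $z=a/(x_0+s)$ in (7) gives

$$G_n(t)=\int_0^{Y_n(t)}e_n(t,z)\frac{g(z)}{z^2}\,dz. \tag{8}$$

Reversing the substitution and telescoping over the ages $a\le y(x_0+s)$ gives, for every $y>0$,

$$\sum_{t\ge t_n}\int_0^ye_n(t,z)\frac{g(z)}{z^2}\,dz\le\hat b(B_n)\,g(y). \tag{9}$$

Let $Z_j(t,z)$ be the sum of $e_n(t,z)$ over all class $j$ users that have arrived by slot $t$. This quantity depends only on arrival times and file sizes. There are on average $\lambda_j$ such users of each age $1,\dots,t+1$. Therefore (9) and the concavity of $\hat b$ yield

$$\int_0^yEZ_j(t,z)\frac{g(z)}{z^2}\,dz\le\hat\rho_j\,g(y),\qquad y>0. \tag{10}$$

The pairs $(t_n,B_n)$ of class $j$ form a Poisson process. A term of $Z_j(t,z)$ is nonzero only if $a_n(t)\le z(x_0+B_n+\bar\mu)$. The mean number of nonzero terms is thus at most $\gamma_jz$, where

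$$\gamma_j=\lambda_j(x_0+b_j+\bar\mu)\le(1+x_0/\bar\mu)\hat\rho_j\le C.$$

It follows that $\operatorname{Var}Z_j(t,z)\le c_0^2\gamma_jz$. For $0<\vartheta\le1/c_0$, the exponential formula for Poisson sums and the inequality $e^u-1-u\le u^2$ on $[0,1]$ give

$$E\big(Z_j(t,z)-EZ_j(t,z)-x\big)^+\le\vartheta^{-1}\exp\big(\vartheta^2c_0^2\gamma_jz-\vartheta x\big). \tag{11}$$

These bounds involve only the mean file size, which is the source of insensitivity.

Let $Y_j^L(t)$ be the $L$th largest value of $Y_n(t)$ in class $j$, or $0$ if $N_j(t)<L$. Put $W_j^L(t)=g_j(Y_j^L(t))$.

**Lemma 2.** *For every integer $L\ge1$ and every $\delta'>0$, there are random variables $\xi(t)\ge0$ such that*

$$G(t)\le\sum_j\hat\rho_jW_j^L(t)+\delta'W(t)+\xi(t),\qquad \sup_tE\xi(t)\le C(L,\delta').$$

*Proof.* Fix $j$ and $t$, and write $Z(z)=Z_j(t,z)$. Define

$$\xi_j=\int_0^1Z(z)\frac{g(z)}{z^2}dz+\int_1^\infty\big(Z(z)-EZ(z)-z^{3/4}\big)^+\frac{g(z)}{z^2}dz.$$

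The first integral has mean at most $\hat\rho_jg(1)$. By (11) with $\vartheta=1/(c_0\sqrt z)$, the positive part in the second has mean at most $c_0\sqrt z\exp(\gamma_j-z^{1/4}/c_0)$. Since $g(z)\le g(1)z^p$ for $z\ge1$, we get $E\xi_j\le C$.

Let $y=\max(1,Y_j^L(t))$ and $y^*=\max(1,Y_j^1(t))$. Fewer than $L$ class $j$ users have $Y_n(t)>y$. By (8), the total charge of the class is at most

$$\int_0^yZ(z)\frac{g(z)}{z^2}dz+Lc_0\int_1^{y^*}\frac{g(z)}{z^2}dz.$$

Inequality (10) holds for all $y$, and so for this random one. The last expression is therefore at most

$$\hat\rho_jg(y)+\xi_j+(Lc_0+1)\int_1^{y^*}g(z)z^{-5/4}dz.$$

Here $g(y)\le g(1)+W_j^L(t)$. Also, splitting the integral at any $z_0\ge1$,

$$\int_1^{y^*}g(z)z^{-5/4}dz\le4g(z_0)+4z_0^{-1/4}W(t). \tag{12}$$

Choose $z_0$ large and sum over $j$. □

## 8. Weight Removed by Service

The user with the largest weight may have a poor channel. Among the $L$ largest, however, all channel states are likely to be represented. Let $\mathcal F_t$ be the history up to and including the arrivals and states of slot $t$.

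**Lemma 3.** *For each $\delta\in(0,1)$ there are integers $\tau,L$ and a constant $c_1>0$ such that, for all $t$ and all $v\in V$,*

$$E\Big[\sum_{s=t}^{t+\tau-1}F(s)\,\Big|\,\mathcal F_t\Big]\ge\max\Big\{(1-\delta)\tau\sum_jv_jW_j^L(t),\ c_1W(t)\Big\}.$$

*Proof.* Let the channel chains continue to run after their users leave. Choose $\tau_0\ge1$ and $q>0$ so that, in each channel chain, every transition over $u\ge\tau_0$ slots has probability at least $q$. Choose $\tau$ so that, for all $m$ and all values of $m(t)$,

$$\sum_{u=\tau_0}^{\tau-1}P\{m(t+u)=m\mid m(t)\}\ge(1-\delta/2)\tau\pi_m. \tag{13}$$

In each class with $N_j(t)\ge L$, call the $L$ users of largest weight at time $t$ *leaders*. For $\tau_0\le u<\tau$, let $A_u$ be the event that, in each such class, every channel state is occupied by at least $r\tau$ leaders at time $t+u$. The channel chains are independent, so we can choose $L$ to make $P(A_u\mid\mathcal F_t)\ge1-\delta/2$. Given $\mathcal F_t$, this event is independent of $m(t+u)$.

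At most $r(\tau-1)$ users are served in $[t,t+u)$. On $A_u$, each of these channel states is therefore occupied by at least $r$ leaders that have not been served since $t$. They are still present, and their weights have not decreased. They can fill all streams of their classes in any mode, so

$$F(t+u)\ge\mathbf 1_{A_u}\max_{k\in K(m(t+u))}\sum_jW_j^L(t)\,\mu_j^{m(t+u)}(k).$$

Take conditional expectations, sum over $u$, and use (13) and (2). This proves the first bound.

For the second, take a user of weight $W(t)$ and a stream of its class, available in some state $m$. By (13), there is a $u\in[\tau_0,\tau)$ such that the user can be assigned to this stream at time $t+u$, if still present, with conditional probability at least $q\pi_m/2$. On that event, either the user has been served in $[t,t+u)$, or serving it at $t+u$ is feasible. In both cases $F(s)\ge\underline\mu W(t)$ for some $s\in[t,t+u]$. □

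**Proposition 2.** *For all $t_1\ge0$ and $T\ge1$,*

$$\frac1T\sum_{t=t_1}^{t_1+T-1}EW(t)\le C\big(1+EW(t_1)\big).$$

*This remains true if one extra user, with a given file size $x\le T$, is added in slot $t_1$.*

*Proof.* All the expectations are finite, because $Y_n(t)\le(t+1)/x_0$. Choose $\delta\in(0,1)$ with $(1-\delta)^2(1+\epsilon)\ge1+\delta$, and take $\tau,L,c_1$ from Lemma 3. After changing $C$, we may assume that $\tau$ divides $T$. Divide $[t_1,t_1+T)$ into frames of length $\tau$.

Consider a frame starting at $t$. Take $v=(1+\epsilon)\hat\rho$ in Lemma 3, and average its two bounds with coefficients $1-\delta$ and $\delta$. This gives

$$E\sum_{s=t}^{t+\tau-1}F(s)\ge(1+\delta)\tau\sum_j\hat\rho_jEW_j^L(t)+\delta c_1EW(t). \tag{14}$$

Within the frame, (4) implies $Y_j^i(s)\le Y_j^i(t)+\tau/x_0$ for every $i$, also when new users arrive. By (3), $g_j(y+\tau/x_0)\le(1+\delta)g_j(y)+C$ for all $y\ge0$. Hence

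$$W_j^L(s)\le(1+\delta)W_j^L(t)+C,\qquad W(s)\le2W(t)+C. \tag{15}$$

Lemma 2 with $\delta'=\delta c_1/(8\tau)$ now gives

$$E\sum_{s=t}^{t+\tau-1}G(s)\le(1+\delta)\tau\sum_j\hat\rho_jEW_j^L(t)+\frac{\delta c_1}4EW(t)+C. \tag{16}$$

Sum (14) and (16) over the frames, and apply Lemma 1. The terms in $W_j^L$ cancel. The sum of $EW(t)$ over frame starts is thus at most $CT(1+EW(t_1))$, and (15) extends this to all slots.

An extra user does not affect Lemmas 1 and 3, and Lemma 2 still bounds the charges of the other users. Split its own charge (8) at $z=1$. By (9), the parts below $1$ sum over time to at most $g(1)\hat b(x)\le CT$. By (12), the part above $1$ in slot $s$ is at most $\delta'W(s)+C$. This replaces $\delta c_1/4$ by $\delta c_1/2$ in (16), and the conclusion stands. □

## 9. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Since $W(0)\le\max_jH_j'(x_0)$, Proposition 2 gives

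$$\sup_T\frac1T\sum_{t<T}EW(t)\le C. \tag{17}$$

Let $Q_j(t,y)$ be the set of class $j$ users that have arrived by slot $t$ and satisfy $a_n(t)\le y(x_0+B_n)$. A user that is present has $S_n(t)<B_n$, so it belongs to $Q_j(t,Y_j^1(t))$.

As a process in $y$, $|Q_j(t,y)|$ has independent Poisson increments and mean at most $\gamma_jy$. Apply the maximal inequality to the mean-one martingale $\exp(|Q_j(t,y)|-(e-1)E|Q_j(t,y)|)$. We obtain

$$N_j(t)\le2\gamma_jY_j^1(t)+\chi_j(t),\qquad \chi_j(t)\ge0,\quad P\{\chi_j(t)>x\}\le e^{-x}. \tag{18}$$

*Stability.* The functions $g_j$ are unbounded. By (17), we can choose $y$ so that every time average of $P\{\max_jY_j^1(t)>y\}$ is at most $1/4$. Consider

$$\sum_j\sum_{n\in Q_j(t,y)}\lceil B_n/\underline\mu\rceil.$$

Extending the arrival process to the infinite past can only increase this sum. The extended sum has finitely many terms almost surely, and its law does not depend on $t$. So it exceeds some integer $h$ with probability at most $1/4$. With time-averaged probability at least $1/2$, the users present therefore need at most $h$ further services in total.

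Start from such a state and suppose that no users arrive for $h\tau+|M|$ slots, which has a fixed positive probability. The last paragraph of the proof of Lemma 3 shows that, while the system is nonempty, each frame contains a service with probability bounded away from zero. So the system empties within $h$ frames, and the switch state then returns to $m(0)$ within $|M|$ slots, with probability bounded away from zero.

Regenerations thus have positive expected frequency. By the elementary renewal theorem, the mean time between them is finite.

*Parts (i) and (ii).* Part (i) follows from (17). By (18) and (3),

$$g_j(N_j(t))\le C\big(W(t)+1+\chi_j(t)^p\big),$$

which gives (ii).

*Part (iii).* Because arrivals are Poisson, conditioning on the arrival of a user of size $x$ in slot $t_1$ amounts to adding an extra user. The claim is trivial for $y<1$ if $C\ge g_j(1)$. For $y\ge1$, put $T=\lceil y(x_0+x)\rceil$.

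If the user stays for $T$ slots, then in at least half of them its weight is at least $g_j(y/2)\ge2^{-p}g_j(y)$. By Proposition 2, this has probability at most $C(1+EW(t_1))/g_j(y)$. The extra user raises $W(t_1)$ by at most $H_j'(x_0)$. Average over $t_1$ and use (17). □

**Proof of Theorem 2.** Here $g(z)=z$ and $p=1$. The assumptions on $x_0$ give $c_0\le2$ and $\gamma_j\le2\hat\rho_j$.

In any mode, each stream can be given to the user of largest weight in its class. For $t\ge1$, the state $m(t)$ is independent of the weights. By (2) and (6),

$$EF(t)\ge(1+\epsilon)\sum_j\hat\rho_jEY_j^1(t).$$

By (8) and (10),

$$G(t)\le\sum_j\big[(1+\epsilon/2)\hat\rho_jY_j^1(t)+\xi_j(t)\big],$$

where now

$$\xi_j(t)=\int_0^\infty\big(Z_j(t,z)-EZ_j(t,z)-\epsilon\hat\rho_jz/2\big)^+\frac{dz}z.$$

Put $u=\hat\rho_jz$. The variance bound shows that the positive part has mean at most $\sqrt{8u}$. By (11) with $\vartheta=\epsilon/32$, its mean is also at most $(32/\epsilon)e^{-\epsilon^2u/128}$. Splitting at $u=128/\epsilon^2$,

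$$E\xi_j(t)\le\frac{64}\epsilon+\frac{32}\epsilon\int_1^\infty\frac{e^{-v}}v\,dv\le\frac{72}\epsilon.$$

Lemma 1 with $t_1=0$ shows that the upper limit of the time averages of $\sum_j\hat\rho_jEY_j^1(t)$ is at most $144J/\epsilon^2$. By (18), $EN\le576J/\epsilon^2+J\le600J/\epsilon^2$. □

## 10. Proof of Theorem 3

With exponential smoothing, a user's weight is determined, up to a constant factor, by the time since its last service. In a crowded system this time matters far more than the amount the user received. We construct a switch in which small services keep the weights of most classes low, while a single class receives a high rate. The classes take turns in this role, and the efficient mode is seldom used.

### 10.1. The Switch

Put

$$\theta=\frac{\rho_0}{4-2\rho_0}\le\frac16,\qquad J=2+\lceil3/\theta\rceil,\qquad\eta=\theta\,2^{-J}.$$

Then $3\le(J-2)\theta\le4$. Classes are numbered cyclically. Let $\ell$ be a large integer, depending only on $\rho_0$, and let $b_0=\ell^3$. There is one switch state, there are no private states, and the modes are as follows.

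- *Mode $0$* has $\ell$ streams of rate $1/\ell$ for every class.
- *Mode $j$*, for $1\le j\le J$, has one stream of rate $2$ for class $j$. It has $\ell$ streams of rate $1/\ell$ for class $j-1$, and $\ell$ streams of rate $\rho_0/(2\ell)$ for every other class.

Mode $0$ shows that $(1,\dots,1)\in V$. Each class is offered $\ell$ streams in every slot, except that it is offered one stream in its own mode.

Fix $b\ge b_0$, the utilities, $x_0$ and $\beta$. The *idle time* of a user in slot $t$ is the number of consecutive slots just before $t$ in which it was present and not served. A user with idle time $i$ has estimate $(1-\beta)^iX^+$, where

$$\min\{x_0,\beta\rho_0/(2\ell)\}\le X^+\le\max\{x_0,2\}.$$

Hence there is an integer $\Delta\ge1$ such that, if one user's idle time exceeds another's by at least $\Delta$, its weight is more than $2J$ times as large.

Let $I_j(t)$ be the largest idle time in class $j$, or $0$ if the class is empty. Let $\sigma_j(t,u)$ be the number of streams offered to class $j$ in $[t-u,t)$.

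**Lemma 4.**

(a) *If $I_j(t)\ge I_i(t)+\Delta$ for all $i\ne j$, mode $j$ is used in slot $t$.*

(b) *If $I_j(t)\ge I_i(t)+\Delta$ for some $j$, mode $i$ is not used in slot $t$.*

(c) *If $\sigma_j(t,u)<N_j(t-u)$, then $I_j(t)\ge u$.*

(d) *If $\sigma_j(t,u)>N_j(t-u)$, then $I_j(t)<u+\Delta$.*

*Proof.* Let $W_i$ be the largest weight in class $i$, and let $W=\max_iW_i$.

(a) Mode $j$ gives $F\ge2W_j$. Any other mode gives at most $W_j+2\sum_{i\ne j}W_i<2W_j$.

(b) Here $W>4W_i$. Let $\bar w_l$ be the sum of the $\ell$ largest weights in class $l$ (all of them, if there are fewer), divided by $\ell$. Put $\Sigma=\sum_{l\ne i,i-1}\bar w_l$. Mode $i$ has value $2W_i+\bar w_{i-1}+\rho_0\Sigma/2$. If it is used, comparison with mode $0$ gives

$$2W_i\ge(1-\rho_0/2)\Sigma\ge\rho_0\Sigma/2.$$

Its value is then at most $4W_i+W<2W$. But some mode has value at least $2W$.

(c) Some user present at $t-u$ is not served in $[t-u,t)$.

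(d) Suppose a class $j$ user has idle time at least $u+\Delta$ at $t$. In each slot $s\in[t-u,t)$ it is passed over, so every class $j$ stream is filled by a user of at least its weight. Such a user has idle time greater than $s-(t-u)$. All the users served are therefore distinct and were present at $t-u$. This gives $\sigma_j(t,u)\le N_j(t-u)$. □

### 10.2. Initial Condition and Random Fluctuations

Let $h$ be a large integer, chosen after all other parameters, and put $\nu_0=(J-2)h$. With positive probability, the following occurs. In slot $0$, exactly $\nu_0$ users arrive, all of class $1$. Nobody else arrives or leaves before slot $\nu_0$. The arrivals in that slot make $N_j(\nu_0)=(J-1-j)^+h$ for every $j$. We condition on this event.

Given the history observed by the scheduler, a user served at rate $\mu\le2$ leaves with probability

$$1-e^{-\mu/b}\in[(1-1/b)\mu/b,\ \mu/b],$$

independently of the others. For $t\ge\nu_0$, write

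$$N_j(t)=N_j(\nu_0)+\sum_{s=\nu_0}^{t-1}d_j(s)+M_j(t),$$

where $d_j(s)$ is the conditional mean increment and $M_j$ is a martingale. We have $-2/b\le d_j(s)\le\rho_0/b$, and the increments of $M_j$ have conditional variance at most $1$.

Put $\varepsilon=1/(b^2(J+1))$. Doob's inequality on dyadic time ranges shows that

$$|M_j(t)|\le\varepsilon t\quad\text{for all }j\text{ and all }t\ge\nu_0 \tag{19}$$

with probability at least $1-4J/(\varepsilon^2\nu_0)>0$. The rest of the proof is deterministic on this event.

### 10.3. The Growing Cycle

Say that a *phase* starts at $t_0\ge\nu_0$ if, after a cyclic relabeling of the classes and with $\nu=N_1(t_0)$, the following conditions hold.

**(P1)** $N_j(t_0)-N_{j+1}(t_0)\ge2^j\eta\nu$ for $1\le j\le J-2$, and $N_J(t_0)\le\nu/(4\ell)$.

**(P2)** Modes $2,\dots,J-1$ are not used in $[t_0-\nu,t_0)$. For $s$ in that interval, $N_1(s)\ge\nu-4\nu/b$, and $N_j(s)\le N_j(t_0)+4\nu/b$ for $j\ne1$.

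**(P3)** $N(t_0)\ge\max(\nu_0,t_0/b)$.

A phase starts at $t_0=\nu_0$. Indeed, $h\ge\theta\nu_0/4=2^{J-2}\eta\nu_0$, and mode $1$ is used while only class $1$ is present.

**Lemma 5.** *If a phase starts at $t_0$, another starts at some $t_2\in(t_0,t_0+b\nu]$, and $N(t)\ge\eta\nu$ on $[t_0,t_2]$.*

*Proof.* Class $1$ is the largest, so $\nu\ge\nu_0/J$ and $t_0\le bJ\nu$. By (19), on any subinterval of $[t_0,t_0+b\nu]$ each population changes by its accumulated drift, up to an error of $2\nu/b$. In particular, it changes by at most $4\nu/b$ in $\nu$ slots.

Constants in $O(\cdot)$ below are absolute. We take $\ell$ large in terms of $\rho_0$, and then $h$ large in terms of all other parameters. Each of the first three steps uses integers $u,u'\le\nu$ whose difference is of order $\nu$, so that $u\ge u'+2\Delta$.

*Step 1: Mode $1$ is used on $[t_0,t_0+\nu)$.* On $[t_0-\nu,t_0+\nu]$, conditions (P1) and (P2) give

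$$N_1>(1-\eta/2)\nu,\qquad N_j<(1-\eta)\nu\ \ (2\le j\le J-1),\qquad N_J<\nu/(2\ell).$$

Let $u=\lfloor(1-\eta/2)\nu/\ell\rfloor$ and $u'=\lceil(1-\eta)\nu/\ell\rceil$, and argue by induction on $t$. Since $\sigma_1(t,u)\le\ell u$, Lemma 4(c) gives $I_1(t)\ge u$. By (P2) and the induction hypothesis, $\sigma_j(t,u')=\ell u'$ for $2\le j\le J-1$. Also $\sigma_J(t,u')\ge u'\ge\nu/(2\ell)$. Lemma 4(d) gives $I_j(t)<u'+\Delta$ for all $j\ne1$, and Lemma 4(a) applies.

*Step 2: Mode $1$ continues until class $1$ is small.* Let $t_1$ be the first slot after $t_0$ with $N_1(t_1)<4\nu/\ell$. Let $t_0+\nu\le t<\min(t_1,t_0+b\nu)$, and suppose mode $1$ has been used on $[t_0,t)$. Take $u=\lfloor3\nu/\ell\rfloor$ and $u'=\lceil2\nu/\ell\rceil$. Then

$$\sigma_1(t,u)=u<4\nu/\ell-4\nu/b\le N_1(t-u).$$

For $j\ne1$, the drift is at most $1/(2b)$, so $N_j(t-u')<2\nu\le\sigma_j(t,u')$. By Lemma 4, mode $1$ is used in slot $t$.

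In mode $1$ the drifts are as follows.

- Class $1$ has $b\,d_1=-(2-\rho_0)+O(1/b)$ while it is nonempty.
- For $2\le j\le J-1$, we have $b\,d_j\ge\rho_0/2$, and $b\,d_j=\rho_0/2+O(1/b)$ when $N_j\ge\ell$.
- Class $J$ has $d_J<0$ when $N_J\ge\ell$.

The first statement gives

$$t_1-t_0=b\nu\Big(\frac1{2-\rho_0}+O(1/\ell)\Big).$$

Put $t_2=t_1+\lceil15b\nu/\ell\rceil\le t_0+b\nu$. For all $s\in[t_1-\nu,t_2]$,

$$N_j(s)=N_j(t_0)+\theta\nu+O(\nu/\ell)\ \ (2\le j\le J-1),\qquad N_1(s),\,N_J(s)=O(\nu/\ell). \tag{20}$$

At $s=t_1$ this follows from the drifts; for the upper bounds, start from the last slot, if any, in which the class has fewer than $\ell$ users. It extends to the other values of $s$ because $|d_j|\le2/b$.

*Step 3: Class $1$ is almost emptied by $t_2$.* Put $\nu^*=N_2(t_0)+\theta\nu$. By (P1) and (20), on $[t_1-\nu,t_2]$,

$$N_2>\nu^*-\eta\nu,\qquad N_j<\nu^*-2\eta\nu\ \ (3\le j\le J).$$

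Take $u=\lfloor(\nu^*-\eta\nu)/\ell\rfloor$ and $u'=\lceil(\nu^*-2\eta\nu)/\ell\rceil$. Let $t\in[t_1,t_2)$, and suppose modes $3,\dots,J$ have not been used on $[t_0,t)$. Lemma 4(c) and (d) give $I_2(t)\ge u$ and $I_j(t)<u'+\Delta$ for $j\ge3$. By Lemma 4(b), those modes are not used in slot $t$ either.

Thus only modes $0,1,2$ are used on $[t_1,t_2)$. Each offers class $1$ a total rate of at least $1$, so $d_1\le-1/(3b)$ whenever $N_1\ge\ell$. If $N_1\ge\ell$ held throughout, it would fall by at least $5\nu/\ell-2\nu/b>N_1(t_1)$, which is impossible. Starting from the last slot with $N_1<\ell$, we get

$$N_1(t_2)\le\ell+1+2\nu/b\le\theta\nu/(8\ell). \tag{21}$$

*Step 4: A new phase starts at $t_2$.* Let $\nu'=N_2(t_2)$. By (20), $\theta\nu/2\le\nu'\le5\nu/4$. We check the conditions with each class $j$ relabeled $j-1$, writing the old labels. For $1\le j\le J-3$,

$$N_{j+1}(t_2)-N_{j+2}(t_2)\ge2^{j+1}\eta\nu-O(\nu/\ell)\ge2^j\eta\nu'.$$

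Also,

$$N_{J-1}(t_2)-N_J(t_2)\ge\theta\nu-O(\nu/\ell)\ge2^{J-2}\eta\nu'.$$

Together with (21), these give (P1). Condition (P3) follows from

$$N(t_2)-N(t_0)=\big((J-2)\theta-1\big)\nu+O(J\nu/\ell)\ge\nu\ge(t_2-t_0)/b.$$

The interval $[t_2-\nu',t_2)$ lies in $[t_0,t_2)$, where modes $3,\dots,J$ were not used. Over it, each population changes by at most $2\nu'/b+2\varepsilon t_2\le4\nu'/b$, because $t_2\le bJ\nu'$. This gives (P2).

Finally, $N(t)\ge N_2(t)\ge4\eta\nu-O(\nu/\ell)\ge\eta\nu$ throughout $[t_0,t_2]$. □

By Lemma 5, phases follow one another forever. In each of them $t\le b(J+1)\nu$. Therefore $N(t)\ge\eta t/(b(J+1))$ for all $t\ge\nu_0$, on an event of positive probability. This proves Theorem 3. □

## 11. Concluding Remarks

The proof of Theorem 1 has three steps.

*Step 1.* The weight removed by service was created by waiting (Lemma 1).

*Step 2.* Waiting creates weight at a rate of at most the load times the current weight level, up to a small error (Lemma 2).

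*Step 3.* Service removes weight at a rate of at least any feasible rate vector times that level, up to a small error (Lemma 3).

**Role of the averaging rule.** Step 3 holds under both rules. Steps 1 and 2 use the fact that, with running averages, the weight depends only on age and total service. A small service then changes the weight only slightly. With exponential smoothing, a small service can erase almost all the weight built up during a long wait, and §10 exploits this.

**Changing channel statistics.** Proposition 2 uses the channels only through the conclusion of Lemma 3 for $v=(1+\epsilon)\hat\rho$. It therefore holds for nonstationary channels that satisfy that conclusion. The slow adaptation of running averages does not obstruct the bound, because every user eventually leaves and newcomers start afresh.

**What is not proved.** Theorem 3 uses simultaneous service, with a number of classes of order $1/\rho_0$. We do not know whether a switch that serves one user per slot can be unstable for every $\beta$ with arbitrarily long files. We also do not know whether the logarithmic part of the overhead (5) is necessary, or whether $\epsilon^{-2}$ in Theorem 2 can be replaced by $\epsilon^{-1}$.

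## References

Agrawal, R., V. Subramanian. 2002. Optimality of certain channel aware scheduling policies. *Proc. 40th Allerton Conf.*, 1532–1541.

Andrews, M. 2004. Instability of the proportional fair scheduling algorithm for HDR. *IEEE Trans. Wireless Comm.* **3** 1422–1426.

Andrews, M., K. Kumaran, K. Ramanan, A. Stolyar, R. Vijayakumar, P. Whiting. 2004. Scheduling in a queuing system with asynchronously varying service rates. *Probab. Engrg. Inform. Sci.* **18** 191–217.

Ayesta, U., M. Erausquin, M. Jonckheere, I. M. Verloop. 2013. Scheduling in a random environment: Stability and asymptotic optimality. *IEEE/ACM Trans. Networking* **21** 258–271.

Bonald, T., L. Massoulié. 2001. Impact of fairness on Internet performance. *Proc. ACM SIGMETRICS*, 82–91.

Bonald, T., A. Proutière. 2003. Insensitive bandwidth sharing in data networks. *Queueing Systems* **44** 69–100.

Borst, S. 2005. User-level performance of channel-aware scheduling algorithms in wireless data networks. *IEEE/ACM Trans. Networking* **13** 636–647.

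Borst, S., M. Jonckheere. 2006. Flow-level stability of channel-aware scheduling algorithms. Report PNA-R0606, CWI, Amsterdam.

Heyman, D. P., S. Stidham. 1980. The relation between customer and time averages in queues. *Oper. Res.* **28** 983–994.

Kleinrock, L. 1964. A delay dependent queue discipline. *Naval Res. Logist. Quart.* **11** 329–341.

Kushner, H. J., P. A. Whiting. 2004. Convergence of proportional-fair sharing algorithms under general conditions. *IEEE Trans. Wireless Comm.* **3** 1250–1259.

Li, B., A. Eryilmaz, R. Srikant. 2015. On the universality of age-based scheduling in wireless networks. *Proc. IEEE INFOCOM*.

Liu, S., L. Ying, R. Srikant. 2011. Throughput-optimal opportunistic scheduling in the presence of flow-level dynamics. *IEEE/ACM Trans. Networking* **19** 1057–1070.

Massoulié, L. 2007. Structural properties of proportional fairness: Stability and insensitivity. *Ann. Appl. Probab.* **17** 809–839.

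Neely, M. J. 2019. Convergence and adaptation for utility optimal opportunistic scheduling. *IEEE/ACM Trans. Networking* **27** 904–917.

Paganini, F., A. Tang, A. Ferragut, L. L. H. Andrew. 2012. Network stability under alpha fair bandwidth allocation with general file size distribution. *IEEE Trans. Automatic Control* **57** 579–591.

Rybko, A. N., A. L. Stolyar. 1992. Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems Inform. Transmission* **28** 199–220.

Sadiq, B., G. de Veciana. 2009. Throughput optimality of delay-driven MaxWeight scheduler for a wireless system with flow dynamics. *Proc. 47th Allerton Conf.*

Stolyar, A. L. 2005. On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. *Oper. Res.* **53** 12–25.

van de Ven, P., S. Borst, S. Shneer. 2009. Instability of MaxWeight scheduling algorithms. *Proc. IEEE INFOCOM*.
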